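# The Gain of Time Sharing in Cooperative Local Caching Under Heterogeneous File Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cooperative local caching model of Guo, Duan and Zhang, mobile terminals (MTs) form interest groups with Poisson locations. Each MT caches one file, drawn from a distribution fixed for its group. We ask how much all groups can gain simultaneously if these distributions instead change from day to day in a coordinated way. Equivalently, we ask how far the feasible utility region is from being convex. We prove that the supremum of this gain over all networks is exactly $4-2\sqrt2\approx1.1716$. The proof gives a polynomial-time algorithm with ratio $(2+\sqrt2)/4-\varepsilon\approx0.8535$ for both the weighted-sum and the max-min utility. For the max-min utility, a larger constant is NP-hard to achieve under the Unique Games Conjecture. Finally, if an MT has on average at least $\mu$ neighbours from every group, the largest gain is $1+\Theta(\ln^2\mu/\mu^3)$ as $\mu\to\infty$. Two groups of equal density attain this order, so even their region can be non-convex.

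## I. Introduction

Local caching moves cellular traffic out of the peak hours. MTs store files when the network is idle and later serve their neighbours over short-range links. When users have different tastes, the choice of what to store also decides who benefits.

Guo, Duan and Zhang [1] described this conflict through the *feasible utility region*, the set of file discovery probabilities that the groups can reach together. They traced its boundary by locally maximizing weighted sums of utilities. They noted that the result is only approximate, since they could neither solve these problems globally nor prove the region convex.

Caches are refreshed regularly, so a centralizer could favour some groups on one day and others on the next. Such time sharing never raises the maximum of a weighted sum, and that formulation therefore cannot detect it. It may still meet a list of utility targets that no fixed choice of caching distributions can meet. In this paper we determine how large this advantage can be.

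Our results, for the single-file caches of [1], are as follows.

- *Static caching from time sharing:* In Section III we turn any time-sharing scheme into fixed caching distributions that keep a fraction $\alpha=(2+\sqrt2)/4$ of the discovery probability of every group for every file. The same procedure rounds a convex relaxation and gives the approximation algorithm.
- *Optimality of the constant:* In Section IV we construct networks whose gain tends to $1/\alpha=4-2\sqrt2$. We also show that a polynomial-time ratio above $\alpha$ for the max-min utility would approximate minimum vertex cover within a factor below 2.
- *Dense groups:* The extremal networks have many sparse groups. In Section V we find the exact order of the largest gain when all groups are dense.

### A. Related Work

For Poisson networks with a common popularity, [2] optimizes random caching with the requester's own cache taken into account. Several works after [1] treat individual preferences. In [3], deterministic placement with general contact probabilities is shown to be NP-hard and is approximated within $1/2$; continuous greedy [4] gives $1-1/e$ there. The algorithm of [5] for clustered networks reaches a stationary point. For base stations, [6] optimizes a combination of the average and minimum utilities and reaches a Karush-Kuhn-Tucker point.

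Randomizing over whole solutions has been studied in other settings. Ioannidis and Yeh [7] show that correlating caches does not improve a single caching objective. For max-min fair influence maximization, Becker *et al.* [8] bound the advantage of correlated over independent choices by $e/(e-1)$.

The strongest bound that we can extract from earlier work for the present model comes from the MAX-SAT inequality of Goemans and Williamson [9],
$$\tfrac34\min\{1,c+y\}\le 1-(1-c)(1-y)\le\min\{1,c+y\}.$$
Take $c$ and $y$ to be the probabilities of finding a file in one's own cache and at a neighbour. This gives a gain of at most $4/3$ and an approximation ratio of $3/4$. We improve both, and we know of no earlier lower bound on the gain in this model.

We also borrow three ideas. Nonlinear rounding of a relaxation appears in [9]. Graphs joining nearly antipodal points of the cube are known from integrality gaps for vertex cover [10]. The use of the Shapley-Folkman lemma [11] to bound non-convexity in separable problems is due to Aubin and Ekeland [12].

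## II. System Model

Table I collects the main notation.

**Table I. Main Symbols**

| Symbol | Meaning |
|---|---|
| $K$, $F$ | Numbers of groups and files |
| $\mu_k$, $\mu_0$ | Mean number of neighbours from group $k$, and from all groups |
| $r_{k,f}$, $c_{k,f}$ | Request and caching probabilities |
| $x_f$ | Load of file $f$ |
| $\mathcal U_k$, $\mathcal R$ | Group utility and feasible utility region |
| $G$ | Time-sharing gain |
| $\alpha$, $\beta$ | $(2+\sqrt2)/4$ and $1/\alpha-1=3-2\sqrt2$ |

### A. Placements and Utilities

The MTs of group $k$ form a homogeneous Poisson point process of density $\lambda_k>0$, independently across groups. With communication range $d$, put $\mu_k=\pi d^2\lambda_k$ and $\mu_0=\sum_k\mu_k$.

A *placement* is a nonnegative matrix $\mathbf c=(c_{k,f})$ whose rows sum to one. Each MT of group $k$ independently caches one file, drawn from row $k$. The *load* of file $f$ is the mean number of neighbours holding it:
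$$x_f=\sum_k\mu_kc_{k,f},\qquad\text{so that}\qquad \sum_fx_f=\mu_0 .$$

An MT of group $k$ requests file $f$ with probability $r_{k,f}$. It succeeds if it or a neighbour holds $f$. The number of such neighbours is Poisson with mean $x_f$, which gives the utility of [1]:
$$\mathcal U_k(\mathbf c)=\sum_f r_{k,f}\,h(c_{k,f},x_f),\qquad h(c,x)=1-(1-c)e^{-x}. \tag{1}$$
The function $h$ is nondecreasing in both arguments, and
$$1-e^{-(c+x)}\le h(c,x)\le c+x. \tag{2}$$

We allow $r_{k,f}=0$, whereas [1] assumes positive request probabilities. Mixing each request distribution with the uniform one, with weight $\varepsilon$, changes every utility of every placement by at most $\varepsilon$. Our lower bounds therefore also hold under the positivity assumption.

### B. Feasible Utility Region and Time-Sharing Gain

Write $\mathcal U=(\mathcal U_1,\dots,\mathcal U_K)$. The feasible utility region is the compact set
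$$\mathcal R=\{\mathbf u\ge0:\ \mathbf u\le\mathcal U(\mathbf c)\text{ for some placement }\mathbf c\}.$$
A *time-sharing scheme* is a random placement $\tilde{\mathbf c}$ with finitely many values. Its long-run utilities are $\mathbb E\,\mathcal U(\tilde{\mathbf c})$. The targets reachable by time sharing thus form the convex hull $\operatorname{conv}\mathcal R$.

**Definition 2.1.** The *time-sharing gain* of a network is
$$G=\min\{g\ge1:\ \operatorname{conv}\mathcal R\subseteq g\,\mathcal R\}.$$

In particular, $G=1$ exactly when $\mathcal R$ is convex. Since the maxima of weighted sums determine only $\operatorname{conv}\mathcal R$, the gain also measures how much they overstate the region.

We consider two design problems, with weights $w_k\ge0$ summing to one:
$$\mathrm{(P1)}:\ \max_{\mathbf c}\ \sum_kw_k\,\mathcal U_k(\mathbf c),\qquad\qquad \mathrm{(P2)}:\ \max_{\mathbf c}\ \min_k\ \mathcal U_k(\mathbf c).$$
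Problem (P1) is the full cooperation problem of [1].

## III. Static Caching From Time Sharing

We first enclose all time-sharing schemes in an explicit convex set. We then round each point of that set to one placement.

### A. A Convex Relaxation

Time sharing helps when the neighbours hold a file on exactly the days when the MT does not. This suggests the function
$$\hat h(c,x)=1-(1-c)\,e^{-x/(1-c)},\qquad \hat h(1,x)=1 .$$
It is continuous on $[0,1]\times[0,\infty)$ and satisfies $\hat h\ge h$. It is concave because $pe^{-x/p}$ is the perspective of a convex function.

A *relaxed point* consists of a placement $\mathbf c$, with loads $x_f$, and numbers $v_{k,f},q_f,b_{k,f}\in[0,1]$ such that, for all $k$ and $f$,
$$v_{k,f}\le\hat h(c_{k,f},x_f), \tag{3a}$$
$$v_{k,f}\le1-q_f+b_{k,f}, \tag{3b}$$
$$e^{-x_f}\le q_f, \tag{3c}$$
$$\sum_k\mu_kb_{k,f}\le-q_f\ln q_f. \tag{3d}$$
The relaxed points form a convex set.

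**Lemma 3.1.** *Every time-sharing scheme $\tilde{\mathbf c}$, with loads $\tilde x_f$, gives a relaxed point with $\mathbf c=\mathbb E\tilde{\mathbf c}$ and $v_{k,f}=\mathbb E\,h(\tilde c_{k,f},\tilde x_f)$.*

*Proof.* Put $Y_f=e^{-\tilde x_f}$, $q_f=\mathbb EY_f$ and $b_{k,f}=\mathbb E[\tilde c_{k,f}Y_f]$. Then (3b) is an equality. Jensen's inequality gives (3a) and (3c). It also gives (3d), since $\sum_k\mu_kb_{k,f}=\mathbb E[-Y_f\ln Y_f]$. ∎

### B. Rounding to a Placement

Define
$$\phi(c)=\begin{cases}\alpha c,&0\le c\le\beta,\\ 1-\alpha(\beta/c)^c,&\beta\le c\le1.\end{cases}$$
The next lemma shows that caching probability $\phi(c)$ secures a fraction $\alpha$ of $\hat h(c,x)$ at every load. It also shows that these probabilities fit into one cache, even though $\phi(c)$ sometimes exceeds $c$.

**Lemma 3.2.** *The function $\phi$ is nonnegative and has the following properties.*

1. *For $c\in[0,1]$ and $x\ge0$, we have $1-e^x\big(1-\alpha\hat h(c,x)\big)\le\phi(c)$.*
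2. *If $c_f\ge0$ and $\sum_fc_f=1$, then $\sum_f\phi(c_f)\le1$.*

*Proof.* See Appendix A. ∎

**Theorem 3.1.** *For every relaxed point there is a placement $\mathbf c^*$ with the same loads $x_f$ such that*
$$h(c^*_{k,f},x_f)\ge\alpha\,v_{k,f}\qquad\text{for all }k,f.$$
*Consequently, every network has $G\le4-2\sqrt2$.*

*Proof.* With $[\cdot]^+=\max\{0,\cdot\}$, let
$$\ell_{k,f}=\big[1-e^{x_f}(1-\alpha v_{k,f})\big]^+. \tag{4}$$
Then $h(\ell_{k,f},x_f)\ge\alpha v_{k,f}$. It suffices to find a placement with loads $x_f$ whose entries are at least $\ell_{k,f}$.

First we check the memory of each group. By (3a) and Lemma 3.2,
$$\sum_f\ell_{k,f}\le\sum_f\phi(c_{k,f})\le1 .$$

Next we check the load of each file. By (3b) and $v_{k,f}\in[0,1]$, we have $1-\alpha v_{k,f}\ge[q_f-b_{k,f}]^+$. By (3c), $e^{x_f}\ge1/q_f$. Hence $\ell_{k,f}\le b_{k,f}/q_f$, and (3d) and (3c) give
$$\sum_k\mu_k\ell_{k,f}\le-\ln q_f\le x_f .$$

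The residuals $y_k=1-\sum_f\ell_{k,f}$ and $z_f=x_f-\sum_k\mu_k\ell_{k,f}$ are therefore nonnegative. Since $\sum_fx_f=\mu_0$, they have a common total $\Delta=\sum_k\mu_ky_k=\sum_fz_f$. Set
$$c^*_{k,f}=\ell_{k,f}+y_kz_f/\Delta, \tag{5}$$
omitting the last term if $\Delta=0$. Each row sums to one, and file $f$ has load $x_f$.

The bound on $G$ follows from Lemma 3.1 and (1). ∎

**Remark 3.1.** The conversion does not use the request distributions. It keeps the time-averaged availability of each file and changes only which groups hold it.

### C. Approximation Algorithm

Let $W(\mathbf u)$ be $\sum_kw_ku_k$ for (P1) and $\min_ku_k$ for (P2).

**Table II. Algorithm I for Problems (P1) and (P2)**

| Step | Operation |
|---|---|
| 1 | Maximize the concave function $W\big((\sum_fr_{k,f}v_{k,f})_k\big)$ over relaxed points. |
| 2 | Compute $\ell_{k,f}$ from (4). |
| 3 | Return $\mathbf c^*$ from (5). |

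**Corollary 3.1.** *For rational data and any $\varepsilon>0$, Algorithm I finds, in time polynomial in the input length and $1/\varepsilon$, a placement with*
$$W(\mathcal U(\mathbf c^*))\ge(\alpha-\varepsilon)\max_{\mathbf u\in\operatorname{conv}\mathcal R}W(\mathbf u).$$

*Proof.* In exact arithmetic, Lemma 3.1 and Theorem 3.1 give the ratio $\alpha$.

For finite precision, the ellipsoid method [13] solves Step 1 with objective error and violations of (3a)–(3d) at most $\eta$, in time polynomial in the input length and $\ln(1/\eta)$. An exact relaxed point results from the replacements
$$q_f\to\max\{q_f,e^{-x_f}\},\qquad b_{k,f}\to[b_{k,f}-2\eta/\mu_k]^+,\qquad v_{k,f}\to[v_{k,f}-2\eta-2\eta/\mu_k]^+.$$
Rounding $\ell_{k,f}$ down keeps the residuals nonnegative. Finally, uniform caching gives every group at least $1/F$, so these additive errors can be absorbed into $\varepsilon$. ∎

## IV. Worst-Case Networks

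One family of networks shows that $\alpha$ is optimal both in Theorem 3.1 and as an approximation ratio for (P2).

### A. Networks Built From Graphs

Let $H=(V,E)$ be a graph with at least one edge, let $t\ge1$ be an integer, and let $0<\sigma\le1.3$. The network $\mathcal N(H,t,\sigma)$ has file set $V\cup\{0\}$ and $\mu_0=\sigma t+3$. It has $K=\lceil\mu_0\rceil|E|$ groups of equal density.

For each edge, one *edge group* requests the two endpoints with probability $1/2$ each. The remaining *background groups* request only file $0$. Put
$$\rho(s)=1-\tfrac12e^{-s}.$$

**Lemma 4.1.** *The network $\mathcal N(H,t,\sigma)$ has the following properties.*

1. *If a placement gives every edge group utility at least $\rho(s)$, where $s>0$, then $\{f\in V:x_f\ge s\}$ is a vertex cover of size at most $(\sigma t+3)/s$.*
2. *For each $S\subseteq V$ with $|S|\le t$, some placement gives utility at least $\rho(\sigma)$ to all background groups and to all edge groups whose edge meets $S$.*

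*Proof.* The group $k$ of an edge $\{f,g\}$ has $c_{k,f}+c_{k,g}\le1$. Hence
$$1-\mathcal U_k\ge\tfrac12(2-c_{k,f}-c_{k,g})\,e^{-\max\{x_f,x_g\}}\ge\tfrac12e^{-\max\{x_f,x_g\}}.$$
Part 1 follows because the total load is $\sigma t+3$.

For part 2, the $\mu_k$ of the edge groups sum to at most 1. The background groups can therefore put load $\sigma$ on each file of $S$ and load at least 2 on file $0$. Their utility is at least $1-e^{-2}\ge\rho(\sigma)$, since $\sigma<2-\ln2$. An edge group with an endpoint in $S$ caches its other endpoint and obtains at least $\frac12+\frac12(1-e^{-\sigma})=\rho(\sigma)$. ∎

A static placement must therefore spread its load over a whole vertex cover. Time sharing may instead rotate among smaller sets, provided each edge is met on most days. We will make these sets half as large, and use $\sigma^*=-2\ln(2-\sqrt2)\approx1.07$. For this value,
$$\rho(\sigma^*/2)=\frac{\sqrt2}2,\qquad\rho(\sigma^*)=2\sqrt2-2,\qquad\frac{\rho(\sigma^*/2)}{\rho(\sigma^*)}=\alpha. \tag{6}$$

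### B. The Exact Gain

**Theorem 4.1.** *There is a sequence of networks, each with groups of equal density, in which the optimum of (P2) is at most $\sqrt2/2+o(1)$, while time sharing gives every group at least $2\sqrt2-2-o(1)$. Hence*
$$\sup_{\text{networks}}G=4-2\sqrt2 .$$

*Proof.* See Appendix B. ∎

### C. The Approximation Threshold

**Theorem 4.2.** *Suppose that (P2), restricted to groups of equal density, has a polynomial-time algorithm with constant ratio $a\le1$.*

1. *If $a>\alpha$, then minimum vertex cover can be approximated in polynomial time within a constant factor below $2$.*
2. *If $a\ge0.924$, the same holds with a factor below $\sqrt2$.*

*Proof.* See Appendix C. ∎

Under the Unique Games Conjecture, every constant factor below 2 is NP-hard for vertex cover [14]. The ratio of Algorithm I for (P2) is then optimal unless P = NP. A recent preprint [15] states the same hardness unconditionally, which would remove the conjecture here. Every constant factor below $\sqrt2$ is NP-hard by [16], so the ratio $0.924$ is NP-hard on published results alone.

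## V. Time Sharing Among Dense Groups

An edge group above can switch files while barely changing their loads. A dense group cannot, because $x_f\ge\mu_kc_{k,f}$. Let $G^*(\mu)$ be the supremum of $G$ over networks in which every $\mu_k\ge\mu$, with $K$ and $F$ unrestricted.

**Theorem 5.1.** *For all sufficiently large $\mu$,*
$$1+\frac{1}{40}\,\frac{\ln^2\mu}{\mu^3}\ <\ G^*(\mu)\ \le\ 1+\big(9+o(1)\big)\frac{\ln^2\mu}{\mu^3}.$$
*The lower bound holds already with $K=2$ and $\mu_1=\mu_2=\mu$.*

*Proof.* See Appendix D. ∎

Thus the gain vanishes quickly with density, uniformly in the numbers of groups and files. However, no finite density guarantees a convex region.

## VI. Numerical Examples

The following examples are direct evaluations of the formulas above.

### A. A Network With Three Files

Take three edge groups forming a triangle, let their densities tend to zero, and add a fourth group with $\mu_4=0.6$. In any placement, two of the files have load at most $0.3$. Some edge group then gets at most $\rho(0.3)<0.630$.

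If the fourth group instead rotates through the three files, each edge group can get $\frac23\rho(0.6)+\frac16>0.650$. The gain exceeds 3%.

### B. The Two-Group Setting of [1]

Suppose every $\mu_k\ge\mu$, and put $z=c+x\ge(1+\mu)c$. We have $(1-c)e^c\ge1-c^2$. Also $(e^z-1)/z^2\ge1/z+1/2+z/6>1/0.76$ for $z>0$. Therefore
$$1-e^{-z}\le h(c,x)\le\Big(1+\frac{0.76}{(1+\mu)^2}\Big)(1-e^{-z}).$$
Since $1-e^{-z}$ is concave, averaging the placements of a scheme gives $G\le1+0.76/(1+\mu)^2$. The region plotted in [1] has $\mu_1=\mu_2\approx3.93$, so its gain is below $1.032$.

### C. Plain Averaging and Larger Caches

At $c=x=0.53$ we have $\hat h/h>1.172>1/\alpha$. Comparing $h$ with $\hat h$ pointwise therefore just misses the exact constant, which is why we used (5). That comparison does, however, cover caches of any size, for which (1) holds with $c_{k,f}$ the marginal caching probability.

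The proof of Lemma 3.2(1) works for any $\beta\in(0,1)$ with $\alpha=1/(1+\beta)$. For this example only, take $\beta=0.173$. On $[\beta,1)$, the inequality $\phi(c)\le c$ is equivalent to
$$D(c)=c\ln(\beta/c)-\ln(1-c)-\ln(1+\beta)\ge0 .$$
The function $D$ is concave below $c_0=(3-\sqrt5)/2$ and convex above it. Since $D(0.53)>0.002$ and $0<D'(0.53)<0.01$, its tangent at $0.53$ is positive on $[c_0,1)$. Also $D(\beta)>0$, so $D>0$ throughout.

It follows that $\hat h\le1.173\,h$. By Jensen's inequality, $G\le1.173$ for every cache size.

## VII. Conclusions and Future Work

The feasible utility region of cooperative local caching need not be convex. With single-file caches, the worst-case gain from time sharing is exactly $4-2\sqrt2$. Under the Unique Games Conjecture, its reciprocal is the approximation threshold for max-min fair caching. Among dense groups, the largest gain exceeds one by a term of order $\ln^2\mu/\mu^3$.

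Our hardness result concerns (P2) only, and (P1) may admit a better ratio. The exact gain for a fixed number of groups and the leading constant in Theorem 5.1 also remain open.

## Appendix A: Proof for Lemma 3.2

We use the identities $\alpha(1+\beta)=1$ and $2\alpha\sqrt{2\beta}=1$. Nonnegativity is clear from the definition. Let $\psi(c)=1-\alpha(\beta/c)^c$ on $[0,1]$, with $\psi(0)=1-\alpha$.

*Part 1.* By continuity we may assume $0<c<1$. With $p=1-c$,
$$e^x\big(1-\alpha\hat h(c,x)\big)=\alpha J(x),\qquad J(x)=\beta e^x+pe^{-cx/p}.$$
The weighted arithmetic-geometric mean inequality gives
$$J(x)=c\cdot\frac{\beta e^x}{c}+p\cdot e^{-cx/p}\ge(\beta/c)^c. \tag{7}$$
This proves the claim for $c\ge\beta$. For $c\le\beta$, the function $J$ is convex with $J'(0)=\beta-c\ge0$. Hence $\alpha J(x)\ge\alpha J(0)=1-\alpha c$, as required.

Taking $x=0$ in (7) also shows that $\phi\le\psi$ on $[0,1]$.

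*Part 2.* We prove two facts.

**(a) The ratio $\phi(c)/c$ is nondecreasing on $(0,1/2]$, and $\phi(1/2)=1/2$.**

The value at $1/2$ is $1-\alpha\sqrt{2\beta}=1/2$. The ratio is constant on $(0,\beta]$. On $[\beta,1/2]$,
$$\phi'=\alpha(\beta/c)^c\Big(1+\ln\frac c\beta\Big),\qquad \phi''=\alpha(\beta/c)^c\Big[\frac1c-\Big(1+\ln\frac c\beta\Big)^2\Big].$$
Let $m(c)=c\phi'(c)-\phi(c)$, so that $m'=c\phi''$. The square bracket is decreasing, so $m'$ can change sign only from positive to negative. Thus $m$ takes its minimum at an endpoint. We have $m(\beta)=0$ and
$$m(1/2)=\tfrac14\Big(\ln\frac1{2\beta}-1\Big)>0,$$
because $1/(2\beta)=\frac32+\sqrt2>e$. Hence $m\ge0$, which proves (a).

**(b) We have $\psi(c)+\psi(1-c)\le1$ on $[1/2,1]$.**

Write $c=(1+t)/2$ and $p=(1-t)/2$ with $t\in[0,1]$. Put $A=c\ln(c/\beta)$ and $B=p\ln(p/\beta)$. The claim reads
$$2\alpha\,e^{-(A+B)/2}\cosh\frac{A-B}2\ge1. \tag{8}$$

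First,
$$A+B=\ln\frac1{2\beta}+\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)}\le\ln\frac1{2\beta}+t^2\ln2 .$$
Hence $2\alpha e^{-(A+B)/2}\ge2^{-t^2/2}$.

Second, $c\ln c-p\ln p$ is concave in $c\in[1/2,1]$ and vanishes at both ends, so it is nonnegative. Thus $(A-B)/2\ge t\kappa$, where $\kappa=\frac12\ln(1/\beta)=\ln(1+\sqrt2)$. Note that $\cosh\kappa=\sqrt2$. Concavity of $\tanh$ on $[0,\infty)$ gives
$$\ln\cosh(t\kappa)=t\int_0^\kappa\tanh(ty)\,dy\ge t^2\int_0^\kappa\tanh y\,dy=\frac{t^2}2\ln2 .$$
The hyperbolic cosine in (8) is therefore at least $2^{t^2/2}$. This proves (b).

Now let $\sum_fc_f=1$. If every $c_f\le1/2$, then (a) gives $\phi(c_f)\le c_f$ and we are done. Otherwise one entry $c$ exceeds $1/2$, and the others sum to $p=1-c<1/2$. By (a), the others contribute at most $\phi(p)$. The total is at most $\psi(c)+\psi(p)\le1$ by (b). ∎

## Appendix B: Proof for Theorem 4.1

We use Kleitman's theorem [17]: a subset of $\{0,1\}^n$ of Hamming diameter at most $2j<n$ has at most $\sum_{i\le j}\binom ni$ elements.

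Let $\gamma=n^{-1/3}$ and $j=\lfloor(1-\gamma)n/2\rfloor$. Let $H_n$ have vertex set $\{0,1\}^n$, with two vertices adjacent when their Hamming distance exceeds $2j$. Consider the network $\mathcal N(H_n,2^{n-1},\sigma^*)$.

*Static placements.* An independent set of $H_n$ has diameter at most $2j$. By Kleitman's theorem and Hoeffding's inequality, its size is at most $2^ne^{-\gamma^2n/2}=o(2^n)$. Every vertex cover therefore has $(1-o(1))2^n$ vertices.

If all groups get at least $\rho(s)$, Lemma 4.1(1) gives
$$s\le\frac{\sigma^*2^{n-1}+3}{(1-o(1))2^n}=\frac{\sigma^*}2+o(1).$$
The optimum of (P2) is thus at most $\rho(\sigma^*/2)+o(1)$.

*Time sharing.* Choose a coordinate $i$ uniformly at random. Use the placement of Lemma 4.1(2) for the set $S_i$ of vertices whose $i$th coordinate is 1, which has size $2^{n-1}$.

The endpoints of each edge differ in at least $2j+1\ge(1-\gamma)n-1$ coordinates, and the edge meets $S_i$ for each of them. Every group therefore gets at least $(1-\gamma-1/n)\rho(\sigma^*)$ on average.

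By (6), the gain is at least $1/\alpha-o(1)$. Theorem 3.1 supplies the matching upper bound. ∎

## Appendix C: Proof for Theorem 4.2

Suppose that rational constants $0<s\le\sigma\le1.3$ satisfy
$$a\,\rho(\sigma)>\rho(s). \tag{9}$$
Let $H$ be a graph whose minimum vertex cover has size $\tau\ge1$. Run the assumed algorithm on $\mathcal N(H,t,\sigma)$ for $t=1,\dots,|V|$. These networks have polynomial size. Among the resulting sets $\{f\in V:x_f\ge s\}$, return the smallest that is a vertex cover.

For $t=\tau$, Lemma 4.1(2) shows that the optimum of (P2) is at least $\rho(\sigma)$. By (9), the algorithm gives every group at least $\rho(s)$. Lemma 4.1(1) then yields a cover of size at most $(\sigma\tau+3)/s$. Graphs with $\tau$ below any fixed constant can be solved by exhaustive search. Hence every constant factor above $\sigma/s$ is achievable in polynomial time.

If $a>\alpha$, then (6) and continuity give rational $\sigma$ and $s$ that satisfy (9) with $\sigma/s<2$. This proves part 1.

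If $a\ge0.924$, take $\sigma=0.9$ and $s=0.637$. Then $a\rho(\sigma)>0.7361>0.7356>\rho(s)$, and $\sigma/s<1.413<\sqrt2$. This proves part 2. ∎

## Appendix D: Proof for Theorem 5.1

### 1) Upper bound

Fix $\theta\in(0,1)$ and put
$$\delta=-\theta-\ln(1-\theta),\qquad \omega=1-e^{-(1+\mu)\theta}.$$
We show that
$$G\le(1+2\delta/\mu)/\omega. \tag{10}$$
The choice $\theta=3\ln\mu/\mu$ then gives the stated bound, because $\delta\sim\theta^2/2$ and $\omega\ge1-\mu^{-3}$.

We use the Shapley-Folkman lemma [11]. For sets $S_f\subseteq\mathbb R^m$, it states that every point of $\sum_f\operatorname{conv}S_f$ is a sum of points $p_f\in\operatorname{conv}S_f$ with $p_f\in S_f$ for all but at most $m$ indices.

Let $\mathbf u$ be the utility vector of a time-sharing scheme. Define
$$S_f=\Big\{\Big(\mathbf y,\ \big(r_{k,f}\,h(y_k,\textstyle\sum_j\mu_jy_j)\big)_k\Big):\ \mathbf y\in[0,1]^K\Big\}\subseteq\mathbb R^{2K}.$$
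Then $(\mathbf 1,\mathbf u)\in\sum_f\operatorname{conv}S_f$. Apply the lemma and write $p_f=\big((c_{k,f})_k,(u_{k,f})_k\big)$. The matrix $\mathbf c$ is a placement, with loads $x_f$, and $u_k=\sum_fu_{k,f}$. Outside a set $T$ of at most $2K$ files,
$$u_{k,f}=r_{k,f}\,h(c_{k,f},x_f).$$
If $T$ is empty, then $\mathbf u\in\mathcal R$ and we are done.

For $f\in T$, there is a random vector $\mathbf Y\in[0,1]^K$ with mean $(c_{k,f})_k$ such that $u_{k,f}=r_{k,f}\,\mathbb Eh(Y_k,X)$. Here $X=\sum_j\mu_jY_j\ge\mu Y_k$. We claim that
$$\omega\,h(Y_k,X)\le1-e^{-Y_k-X-\delta}.$$
If $Y_k\le\theta$, this follows from $(1-Y_k)e^{Y_k}\ge(1-\theta)e^\theta=e^{-\delta}$. If $Y_k>\theta$, the right side is at least $\omega$. Jensen's inequality and (2) now give
$$\omega\,u_{k,f}\le r_{k,f}\,h(c_{k,f},x_f+\delta),\qquad f\in T. \tag{11}$$

It remains to supply the extra load $\delta$ on $T$. Let $\nu=(1+|T|\delta/\mu_0)^{-1}$. Let every group follow $\mathbf c$ with probability $\nu$, and otherwise cache a uniform file of $T$, independently for each MT. This is a placement $\mathbf c^*\ge\nu\mathbf c$. Its loads are $\nu x_f$ outside $T$ and $\nu(x_f+\delta)$ on $T$.

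The function $s\mapsto h(sc,sx)$ vanishes at $0$ and is concave on $[0,1]$, since its second derivative is $-\big(2cx+(1-sc)x^2\big)e^{-sx}$. Hence $h(\nu c,\nu x)\ge\nu h(c,x)$. With (11), this gives $\mathcal U(\mathbf c^*)\ge\nu\omega\,\mathbf u$. Since $|T|/\mu_0\le2/\mu$, the bound (10) follows.

### 2) Lower bound

Take two groups with $\mu_1=\mu_2=\mu$ and files $0,1,\dots,N$, where $N=\lceil\mu^5\rceil$. Group 1 requests only file $0$. Group 2 requests file $0$ with probability $\mu/(N+\mu)$ and each other file with probability $1/(N+\mu)$. In this part, $\theta=\ln\mu/\mu$.

For a placement, write $a_k=c_{k,0}$ and define $y>-1$ by $1+y=\mu e^{-x_0}$. Equivalently,
$$a_1+a_2=\theta-\frac{\ln(1+y)}\mu. \tag{12}$$
Applying the upper bound in (2) to files $1,\dots,N$ gives
$$\mu(1-\mathcal U_1)=(1-a_1)(1+y),\qquad (N+\mu)\,\mathcal U_2\le3\mu-\ln\mu+Q, \tag{13}$$
where
$$Q=a_2y-y+\ln(1+y).$$
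Suppose both groups spread their remaining probability uniformly over files $1,\dots,N$. The lower bound in (2) then shows that the inequality in (13) is tight up to $(1+2\mu)^2/(2N)=o(\theta^2)$.

Share time equally between two such placements:

- For $(a_1,a_2)=(\theta,0)$, we have $y=0$, $\mu(1-\mathcal U_1)=1-\theta$ and $Q=0$.
- For $(a_1,a_2)=\big(0,\ \theta-\ln(1+\theta)/\mu\big)$, we have $y=\theta$, $\mu(1-\mathcal U_1)=1+\theta$ and $Q=\theta^2/2+o(\theta^2)$.

The average utilities satisfy
$$u_1=1-1/\mu,\qquad(N+\mu)u_2=3\mu-\ln\mu+\theta^2/4+o(\theta^2).$$

Let $\varepsilon=\theta^2/(40\mu)$ and suppose that $G\le1+\varepsilon$. Then some placement has $\mathcal U\ge(1-\varepsilon)\mathbf u$. By (13), it satisfies
$$(1-a_1)(1+y)\le1+\theta^2,\qquad Q\ge\frac{\theta^2}4-3\mu\varepsilon+o(\theta^2)=\Big(\frac7{40}+o(1)\Big)\theta^2. \tag{14}$$

Since $\ln(1+y)\le y$, positivity of $Q$ forces $y>0$. Then (12) gives $a_1+a_2<\theta$. The first inequality of (14) gives $y\le a_1+O(\theta^2)$. Hence $y=O(\theta)$ and $a_2\le\theta-y+O(\theta^2)$. It follows that
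$$Q\le\theta y-\tfrac32y^2+O(\theta^3)\le\tfrac16\theta^2+O(\theta^3).$$
Since $1/6<7/40$, this contradicts (14) for large $\mu$. Therefore $G>1+\ln^2\mu/(40\mu^3)$. ∎
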